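# The Limits of Stealthy Backdoor Sampling in a Gaussian Latent Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoor attacker chooses a trigger, and also chooses the training samples that receive it. He et al. (2024) found that choosing samples near the decision boundary makes attacks harder to detect. We ask how much the best choice can hide. Our model has two Gaussian classes in $\mathbb R^d$ with identity covariance and unknown means, one additive trigger, and a sufficiently small poison rate $\varepsilon$. Let $\tau$ be the distance between the triggered source mean and the target mean.

Random sampling is detected from $\tilde O(d/\varepsilon^2)$ samples. We define an explicit integer $m(\tau)$ and give a polynomial-time detector that exposes every sampling strategy from $\tilde O(d^{m(\tau)/2}/\varepsilon^2)$ samples, even if the strategy sees the whole dataset. For all but countably many $\tau$, we construct a strategy that yields a matching lower bound for low-degree statistics.

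If poisoned samples are relabeled, then $m\le3$, and sampling from a confidence band attains $m=3$ for $\tau<2$. If labels are kept, then $m$ jumps from 3 to 7 as $\tau$ falls below $\sqrt{12}$, and $m/2\sim 35.44\ldots/\tau^2$ as $\tau\to0$. With labels kept and $\tau\le1$, selection hides the trigger from all detectors, efficient or not, while $n\ll\tau e^{4\pi^2/\tau^2}/\varepsilon^2$. This is tight up to a factor $d/\tau^3$.

## 1 Introduction

In a backdoor attack, a few training samples are marked with a trigger so that the trained model associates the trigger with a target class (Gu et al., 2017). An important family of defenses searches the latent representations of the training set for traces of this operation (Tran et al., 2018; Hayase et al., 2021).

The marked samples are usually drawn at random. He et al. (2024) showed that this choice affects stealthiness. Their confidence-driven boundary sampling (CBS) poisons samples on which a surrogate model hesitates, and it survives several defenses better than random sampling. Their theory treats one poisoned point, two discs in the plane, and one outlier score. It cannot tell whether selection removes the evidence or moves it to a place that current defenses do not examine. This leaves a basic question:

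> *How stealthy can the best sampling strategy be, when the defender is free to choose the detector?*

We study this question for Gaussian latent classes, starting from two observations. First, selection leaves a hole in the data, and the trigger creates a bump of the same shape elsewhere. The attacker can design the hole so that the two cancel in many moments. Second, some polynomials increase by at least one whenever a sample is poisoned, wherever that sample lies. Their sum over the dataset counts the poison under every strategy. The two observations are dual, and they meet at an integer $m(\tau)$ that we call the **selection exponent**.

For fixed $\tau$ and small $\varepsilon$, the resulting sample sizes are as follows, up to the factor $\varepsilon^{-2}$ and logarithms.

| Sampling | Gap $\tau$ | Samples for efficient detection |
|---|---|---|
| Random | any | at most $d$ |
| Best, dirty-label | $\tau>2$ | $d$ |
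| Best, dirty-label | $\tau<2$ | $d^{3/2}$ |
| Best, clean-label | $\tau>\sqrt{12}$ | $d^{3/2}$ |
| Best, clean-label | $2.7\le\tau<\sqrt{12}$ | $d^{7/2}$ |
| Best, clean-label | small | $d^{(35.44\ldots+o(1))/\tau^2}$ |

The upper bounds hold against all strategies. The lower bounds hold for low-degree statistics, outside a countable set of $\tau$. Such bounds are standard evidence of computational hardness, but they do not rule out every polynomial-time algorithm.

We also prove an unconditional result. At a fixed poison rate $\varepsilon\le1/6$ and with $d=n^{o(1)}$, selection makes a clean-label trigger undetectable up to a sharp length threshold of $2\pi/\sqrt{\log n}$. Under random sampling, length $n^{-1/4+o(1)}$ is already detectable.

## 2 Related works

### 2.1 Backdoor attacks and defenses

Spectral Signatures (Tran et al., 2018) and SPECTRE (Hayase et al., 2021) look for second-order traces of poison. Qi et al. (2023) weaken these traces empirically by changing how triggers and labels are applied. Flynn et al. (2026) analyze additive triggers on Gaussian mixtures, with poison drawn from the full source distribution. Goldwasser et al. (2022) and Bogdanov et al. (2026) construct undetectable backdoors when the attacker controls training. Our attacker only decides where one fixed trigger goes.

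### 2.2 Samplings in backdoor attacks

Xia et al. (2022) and Muhamed et al. (2026) select samples to raise the attack success rate. He et al. (2024) select them for stealthiness. We know of no earlier characterization of the cost of efficient detection under the best selection.

### 2.3 Structured contamination

The closest statistical work is Smirnov (2024). There, an adversary sees a standard normal sample and may move entries by a fixed amount in either direction. The periodic structure behind our Theorem 4.7 already appears in that work. Our shifts have one sign, the mean is unknown, and the direction is hidden in $\mathbb R^d$.

In mean-shift contamination, the shifts are arbitrary but the affected samples are random. Fourier methods govern that model (Diakonikolas et al., 2026a), and efficient estimation is possible with nearly linear dependence on $d$ (Diakonikolas et al., 2025). Diakonikolas et al. (2026b) match moments through selective deletion. Canonne et al. (2023) separate adaptive from oblivious contamination in mean testing.

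Our lower bound uses the hidden-direction construction of Diakonikolas et al. (2017) and the low-degree method (Kunisky et al., 2019; Brennan et al., 2021). Rates of the form $d^{m/2}$ are familiar for a given hidden distribution (Damian et al., 2024). Here we must find the best distribution that selection can produce, and a detector that withstands dependent samples. The detector borrows Gaussian cloning (Brennan et al., 2018) and the treatment of odd tensors in Hopkins et al. (2015).

## 3 Definition and Notation

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. The monic Hermite polynomials are $He_k$, and $h_k=He_k/\sqrt{k!}$ are orthonormal. Matrix norms are operator norms. Limits are taken as $n\to\infty$, and $d$ and $\varepsilon$ may depend on $n$.

### 3.1 Threat model

The training samples $(x_i,y_i)$, $i\le n$, are independent. Each label is uniform on $\{1,2\}$, and
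$$x_i=\mu_{y_i}+g_i,\qquad g_i\sim N(0,I_d).$$
A known common covariance reduces to this case, with lengths becoming Mahalanobis lengths. Class 2 is the target. The attacker fixes a trigger $t\in\mathbb R^d$ before the data are drawn. It knows the means and then sees all the data.

The defender knows neither the means nor $t$. A **clean law** is any model as above, with arbitrary means and class probabilities in $[1/4,3/4]$. A detector **succeeds** against a family of attacks if its false-alarm probability tends to zero under all clean laws, and its miss probability tends to zero for every sequence of attacks in the family.

### 3.2 A general pipeline for backdoor attacks

**(1) Poison sampling.** Fix a source class $y_0$. The attack is **clean-label** if $y_0=2$ and **dirty-label** if $y_0=1$. A **strategy** is any randomized rule that selects $U\subseteq\{i:y_i=y_0\}$. It has **rate** $\varepsilon$ if $\varepsilon n/4\le|U|\le\varepsilon n$ with probability tending to one.

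**(2) Trigger injection.** Each selected sample becomes $(x_i+t,2)$. We write $(x_i',y_i')$ for the resulting data.

Define
$$\Delta=\mu_{y_0}+t-\mu_2,\qquad \tau=\|\Delta\|>0,\qquad v=\Delta/\tau,\qquad z_i=\langle g_i,v\rangle .$$
We call $\tau$ the **gap**. For clean-label attacks it equals $\|t\|$. In both cases, poisoning changes a sample's residual from $g_i$ to $g_i+\Delta$, measured from the mean of the class whose label it carries. Detectors may know $\varepsilon$, $\tau$ and $y_0$.

A **pointwise** strategy selects each source sample independently with probability $s(z_i)$, where $\mathbb E s(Z)=\varepsilon$. It has rate $\varepsilon$ when $\varepsilon n\to\infty$.

## 4 Method

We first explain why random sampling is exposed. We then describe a better strategy and show that its exponent cannot be improved.

### 4.1 Revisit random sampling

Under a pointwise clean-label strategy, the variance of the target class along $v$ is
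$$1+2\tau\,\mathbb E[Zs(Z)]+\varepsilon(1-\varepsilon)\tau^2. \tag{1}$$
Random sampling makes the middle term zero and leaves a spike. The same weakness affects every rule that ignores the direction $v$.

**Proposition 4.1 (Trigger-blind sampling).** *Fix $\tau>0$. There is $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $n\ge d\varepsilon^{-2}(\log n)^5$. A polynomial-time detector succeeds against all strategies of rate $\varepsilon$ for which $(U,y_1,\dots,y_n)$ is independent of $(z_1,\dots,z_n)$.*

This includes clean-label selection by the confidence of the Bayes classifier when $t\perp\mu_2-\mu_1$. On the other hand, the spike in (1) vanishes if the selected values of $z$ average to $-(1-\varepsilon)\tau/2$. We now extend this cancellation to higher moments.

### 4.2 Moment-matched sampling

**Definition 4.2 (Selection exponent).** A **counter** of degree at most $m$ is a pair $p_1,p_2\in\operatorname{span}\{He_2,\dots,He_m\}$ such that
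$$p_2(z+\tau)-p_{y_0}(z)\ge1\quad\text{for all }z\in\mathbb R .$$
The selection exponent $m(\tau)$ is the least $m$ for which a counter exists.

We omit $He_0$ and $He_1$ because class sizes and means are unknown to the defender. For clean-label attacks we take $p_1=0$.

The clean-label exponent can be computed from a linear functional $\Lambda$ on polynomials, defined by
$$\Lambda\big(p(\cdot+\tfrac\tau2)-p(\cdot-\tfrac\tau2)\big)=\tau\,\mathbb E p'(Z).$$
Every polynomial is such a difference, with $p$ unique up to a constant. Applying the definition to the power series of $e^{sz}$ gives
$$\sum_{k\ge0}\Lambda(z^k)\frac{s^k}{k!}=e^{s^2/2}\,\frac{\tau s/2}{\sinh(\tau s/2)}. \tag{2}$$
Let $H_j=(\Lambda(z^{k+l}))_{0\le k,l\le j}$.

For clean-label attacks, call $\tau$ **regular** if no $H_j$ is both positive semidefinite and singular. Each $\det H_j$ is a polynomial in $\tau$ that is positive at zero, so all but countably many $\tau$ are regular. For dirty-label attacks, call every $\tau\ne2$ regular.

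**Lemma 4.3 (Moment matching).** *Let $\tau$ be regular. There are $K,\varepsilon_0>0$ such that, for each $\varepsilon\le\varepsilon_0$, some probability density $\nu\le K$ supported in $[-K,K]$ has the following properties. First, $\varepsilon\nu\le\varphi$. Second, under the strategy $s=\varepsilon\nu/\varphi$, the centered projection of each poisoned class on $v$ has the first $m(\tau)-1$ moments of $N(0,1)$.*

> **Algorithm 1: Moment-matched sampling**
>
> **Input:** training set, class means, trigger $t$, rate $\varepsilon$.
>
> 1. Obtain the one-dimensional density $\nu$ of Lemma 4.3.
> 2. For each source sample, compute $z_i=\langle x_i-\mu_{y_0},v\rangle$.
> 3. Put $i$ in $U$ independently with probability $\varepsilon\nu(z_i)/\varphi(z_i)$.
>
> **Output:** $U$.

For dirty-label attacks with $\tau<2$, the density $\nu$ is uniform on a band centered at $-\tau/2+O(\varepsilon)$. This has a confidence interpretation. The log-odds that $x+t$ came from the target class, as opposed to the triggered source class, are
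$$\ell(z)=\log\frac{\varphi(z+\tau)}{\varphi(z)}=-\tau\left(z+\frac\tau2\right). \tag{3}$$
So Algorithm 1 samples around a decision boundary, as CBS does, but the relevant boundary depends on the trigger.

### 4.3 Theoretical understandings

We address three questions. **(Q1)** How many samples does efficient detection need against the best strategy? **(Q2)** How does this depend on the trigger? **(Q3)** What can be hidden from a detector with unlimited computation? All proofs are in the Appendix.

The next two theorems address **(Q1)**, for both attack types.

**Theorem 4.4 (Detection under every strategy).** *Fix $\tau>0$ and let $m=m(\tau)$. There is $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and*
$$n\ge d^{m/2}\varepsilon^{-2}(\log n)^{m+3},$$
*then a randomized polynomial-time detector succeeds against all triggers with gap $\tau$ and all strategies of rate $\varepsilon$.*

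The counter forces a moment discrepancy along $v$, whichever samples are selected. The detector finds it through operator norms that are large whenever some direction has such a discrepancy.

For the converse, say that a statistic has **sample degree** $D$ if it is a sum of square-integrable functions, each depending on at most $D$ labeled samples. This includes all polynomials of degree $D$.

Fix any vectors $\mu_1',\mu_2'$, a unit vector $e$, and $0\le c\le d^{-1/4}$, with $d\ge2$. Draw $v$ uniformly among unit vectors with $\langle v,e\rangle=c$. Choose the true means and the trigger so that $\Delta=\tau v$ and Algorithm 1 produces population class means $\mu_1',\mu_2'$. Let $P$ be the law of the poisoned dataset, averaged over $v$. Let $Q$ be the law of a clean dataset with the same class means and probabilities.

**Theorem 4.5 (Matching low-degree bound).** *Fix a regular $\tau$ and let $m=m(\tau)$. There are $C,\varepsilon_0>0$, depending only on $\tau$, with the following property. If $\varepsilon\le\varepsilon_0$ and*
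$$\theta:=Cn\varepsilon^2(D/d)^{m/2}\le\tfrac12,$$
*then every statistic $F$ of sample degree $D$ satisfies*
$$|\mathbb E_PF-\mathbb E_QF|\le\sqrt{2\theta\operatorname{Var}_QF}.$$

For polylogarithmic $D$, the two theorems match up to logarithms. The parameter $c$ lets the defender hold a hint about the trigger, which matters in Remark 4.8.

We now answer **(Q2)**.

**Theorem 4.6 (Values of the exponent).**

*(a) For dirty-label attacks, $m(\tau)=2$ if $\tau>2$, and $m(\tau)=3$ otherwise.*

*(b) For clean-label attacks, $m(\tau)=2j+1<\infty$, where $j$ is the least index for which $H_j$ is not positive semidefinite. We have $m=3$ for $\tau>\sqrt{12}$ and $m\ge7$ for $\tau<\sqrt{12}$, with $m=7$ for $2.7\le\tau<\sqrt{12}$. Every $\tau\ge2.7$ other than $\sqrt{12}$ is regular.*

*(c) Let $u_*=3.5911\ldots$ solve $u\log u-u=1$. For clean-label attacks,*
$$\lim_{\tau\to0}\tau^2m(\tau)=2\pi^2u_*.$$

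Thus, for low-degree detectors, no fixed power of $d$ suffices for all clean-label trigger lengths. The idea for (c) is to write $\Lambda$ as a positive density plus an exponentially small correction on the imaginary axis. The constant marks the degree at which Hermite polynomials grow enough to reveal that correction.

For **(Q3)**, observe that injection never changes $z_i$ modulo $\tau$. An unbounded detector can use this invariant, and the attacker can erase nearly all other evidence.

**Theorem 4.7 (Unbounded detectors).** *Consider clean-label attacks with $\varepsilon\le1/6$ and $\tau\le1$, both possibly depending on $n$.*

*(a) There is an explicit pointwise strategy with $\mathbb Es(Z)=\varepsilon$ such that, for all means and all $t$ of length $\tau$, the poisoned dataset is within total variation distance*
$$C\varepsilon\sqrt{n/\tau}\;e^{-2\pi^2/\tau^2}$$
*of a clean dataset with means $\mu_1$ and $\mu_2+\varepsilon t$. The constant $C$ is absolute.*

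*(b) If $n\varepsilon^2\tau^2e^{-4\pi^2/\tau^2}/d\to\infty$, some detector succeeds against all triggers of length $\tau$ and all strategies of rate $\varepsilon$.*

Take $\varepsilon$ fixed, $d=n^{o(1)}$ and $\tau=\kappa/\sqrt{\log n}$. The best strategy is undetectable for $\kappa<2\pi$, even if $t$ is public. Every strategy is detectable for $\kappa>2\pi$. In contrast, the spike (1) exposes random sampling once $\tau^2\gg\sqrt{d/n}$, the fluctuation scale of the sample covariance.

**Remark 4.8 (Effectiveness-stealthiness trade-off).** Consider a pointwise clean-label attack with $t\perp\mu_2-\mu_1$, so that the true Bayes classifier ignores the trigger. The poisoned data imitate a clean law with mean difference $\mu_2-\mu_1+\varepsilon t$. Let $\rho$ be its length. The Bayes classifier of that law assigns $x+At$, for $x$ in class 1, to the target with probability
$$\Phi\!\left(\frac{A\varepsilon\tau^2}{\rho}-\frac\rho2\right).$$
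The backdoor therefore needs test-time amplification $A$ of order $1/(\varepsilon\tau^2)$ when $\rho$ is constant. When the bound in Theorem 4.7(a) is small, every training procedure, with any defense, behaves almost as it would on the imitated law.

The learned direction also leaks information, since it has cosine $c=\varepsilon\tau/\rho$ with $v$. Theorem 4.5 accounts for this leak when $c\le d^{-1/4}$. For constant $\rho$ and $\tau$, this permits an effective test trigger of length $O(d^{1/4})$, while residuals have length about $\sqrt d$.

Two further statements bear on the design of defenses. The first shows that dirty-label poison can be made to look like the target class.

**Proposition 4.9 (Poison that is not an outlier).** *In a dirty-label attack, select with probability $\min\{1,\varepsilon e^{\ell(z)}\}$. The features of a poisoned sample are then within total variation distance $\Phi(\tau/2-\tau^{-1}\log(1/\varepsilon))$ of $N(\mu_2,I_d)$.*

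For $\tau=2$ and $\varepsilon=0.002$, this distance is below $0.02$, against about $0.68$ for random sampling. This supports the observation of He et al. (2024). The hole in the source class remains, which is why our detector inspects both classes.

The second statement shows that the cubic obstruction behind $\sqrt{12}$ does not require Gaussian data.

**Proposition 4.10 (Arbitrary data).** *Take any finite dataset with nonsingular empirical covariance $\Sigma$. Add $t\neq0$ to any fraction $\varepsilon$ of its points, and let $\tau^2=t^\top\Sigma^{-1}t$. The third central moment along $\Sigma^{-1}t/\tau$ increases by at least*
$$\varepsilon\tau\left[\left(\tfrac14-\varepsilon^2\right)\tau^2-3\right].$$

## 5 Conclusion

In the Gaussian latent model at small poison rates, the selection exponent measures what sampling can hide. It governs a polynomial-time detector for all strategies and, for regular gaps, a matching low-degree lower bound. Selection gains at most a factor $\sqrt d$ when labels change or the trigger is long. For short clean-label triggers, it gains an arbitrarily large power of $d$.

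Our results concern detection with a fixed representation and known covariance. They leave open the effect of learning the representation from poisoned data, and the cost of removing a backdoor after detection.

## References

- A. Bogdanov, A. Rosen, N. Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532, 2026.
- M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.
- M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. COLT, 2021.
- C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan. The full landscape of robust mean testing. arXiv:2307.10273, 2023.
- A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.
- I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
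- I. Diakonikolas, G. Iakovidis, D. Kane, T. Pittas. Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772, 2025.
- I. Diakonikolas, G. Iakovidis, D. Kane, S. Liu. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130, 2026a.
- I. Diakonikolas, D. Kane, T. Pittas. High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798, 2026b.
- D. Flynn, H. Yaron Goldhirsh, J. Keating, I. Seroussi. When stronger triggers backfire. arXiv:2605.22481, 2026.
- S. Goldwasser, M. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS, 2022.
- T. Gu, B. Dolan-Gavitt, S. Garg. BadNets. arXiv:1708.06733, 2017.
- J. Hayase, W. Kong, R. Somani, S. Oh. SPECTRE: Defending against backdoor attacks using robust statistics. ICML, 2021.
- P. He, Y. Xing, H. Xu, J. Ren, Y. Cui, S. Zeng, J. Tang, M. Yamada, M. Sabokrou. Stealthy backdoor attack via confidence-driven sampling. TMLR, 2024. arXiv:2310.05263.
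- S. Hopkins, J. Shi, D. Steurer. Tensor principal component analysis via sum-of-squares proofs. COLT, 2015.
- D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636, 2019.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- A. Muhamed, M. Diab, V. Smith, A. Ilyas, M. Jagielski. Pick your poison. arXiv:2609.15029, 2026.
- X. Qi, T. Xie, Y. Li, S. Mahloujifar, P. Mittal. Revisiting the assumption of latent separability for backdoor defenses. ICLR, 2023.
- G. Smirnov. Detecting adversarial attacks on random samples. arXiv:2408.06166, 2024.
- B. Tran, J. Li, A. Madry. Spectral signatures in backdoor attacks. NeurIPS, 2018.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- P. Xia, Z. Li, W. Zhang, B. Li. Data-efficient backdoor attacks. IJCAI, 2022.

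## 6 Appendix

We write "whp" for "with probability tending to one". In Sections 6.1 and 6.2, constants may depend on $\tau$. Throughout, $\omega=2\pi/\tau$. We will use the Poisson summation formula
$$\tau\sum_{k\in\mathbb Z}\varphi(z+k\tau)=1+2\sum_{j\ge1}e^{-j^2\omega^2/2}\cos(j\omega z). \tag{4}$$

### 6.1 Proofs of Theorem 4.4 and Proposition 4.1

**The detector.** For each class $y$, let $I_y=\{i:y_i'=y\}$, let $N=|I_y|$, and let $\bar x_y$ be the observed class mean. Draw $\xi_y\sim N(0,I_d/N)$ and set
$$w_i=x_i'-\bar x_y+\xi_y,\qquad i\in I_y .$$
For each $2\le k\le m$, draw independent standard Gaussian vectors $\eta_i^1,\dots,\eta_i^k$, with average $\bar\eta_i$. Form the clones
$$w_i^l=w_i/\sqrt k+\eta_i^l-\bar\eta_i .$$
Let $r=\lfloor k/2\rfloor$, $b_i=w_i^1\otimes\dots\otimes w_i^r$ and $c_i=w_i^{r+1}\otimes\dots\otimes w_i^{2r}$. For even $k$, put
$$T_{y,k}=\Big\|\frac1N\sum_{i\in I_y} b_ic_i^\top\Big\|.$$
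For odd $k$, draw fair coins $\sigma_i\in\{0,1\}$ and put
$$T_{y,k}=\Big\|\frac4{N^2}\sum_{i,j\in I_y}\sigma_i(1-\sigma_j)\langle w_i^k,w_j^k\rangle\,(b_ic_i^\top)\otimes(b_jc_j^\top)\Big\|^{1/2}.$$
The detector raises an alarm if some $T_{y,k}$ exceeds $\kappa m^{-m/2}\varepsilon/2$, with $\kappa$ from Step 2. The matrices have at most $d^m\le n^2$ rows, so the running time is polynomial. The hypothesis on $n$ gives $\sqrt{d/n}=o(\varepsilon)$.

**Step 1: clean data.** Whp $N\ge n/5$. Given the labels, the $w_i$ are independent standard Gaussians, because $\xi_y$ replaces the mean residual by an independent copy. A covariance computation then shows that all clones, for a given $k$, are independent standard Gaussians.

Set $L=20\log n$ and $R=d^r\le n$. Take any index set and any fixed square matrices $M_i$ of a common size at most $n$. We claim that, with probability $1-O(n^{-4})$,
$$\Big\|\sum_i(b_ic_i^\top)\otimes M_i\Big\|\le L^{r+1}\sqrt{nR}\,\max_i\|M_i\|. \tag{5}$$

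Normalize the maximum to one. A standard Gaussian $g\in\mathbb R^d$ satisfies $\mathbb Ee^{\|g\|^2/(4d)}\le\sqrt2$, so $\Pr(\|g\|^2>dL)\le\sqrt2n^{-5}$. At a cost $O(n^{-4})$ in probability, replace $b_i$ or $c_i$ by zero if its squared norm exceeds $RL^r$. The summands $Y_i$ are then independent, centered by symmetry, and satisfy
$$\|Y_i\|\le RL^r,\qquad \mathbb EY_iY_i^\top\preceq RI,\qquad \mathbb EY_i^\top Y_i\preceq RI .$$
The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) applies to independent centered $p\times p$ matrices of norm at most $B$. If both $\|\sum\mathbb EY_iY_i^\top\|$ and $\|\sum\mathbb EY_i^\top Y_i\|$ are at most $V$, it gives
$$\Pr\Big(\Big\|\sum Y_i\Big\|\ge s\Big)\le2p\exp\Big(-\frac{s^2/2}{V+Bs/3}\Big).$$
With $p\le n^2$ and $s=L^{r+1}\sqrt{nR}$, this is at most $2n^2e^{-3L/8}$, proving (5).

For even $k$, apply (5) with $M_i=1$. For odd $k$, condition on the coins and on all $w_i^k$. Whp $|\langle w_i^k,w_j^k\rangle|\le L\sqrt d$ for all $i\ne j$. By (5) and a union bound, the matrices
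$$M_i=\sum_{j:\sigma_j=0}\langle w_i^k,w_j^k\rangle b_jc_j^\top\qquad(\sigma_i=1)$$
all have norm at most $L^{r+2}\sqrt{dnR}$ whp. They are independent of the pairs $(b_i,c_i)$ with $\sigma_i=1$, so (5) applies again. For both parities, whp
$$T_{y,k}^2\le100L^{k+2}d^{k/2}/n=o(\varepsilon^2).$$

**Step 2: every strategy leaves a moment discrepancy.** Suppose the data are poisoned. For small $\varepsilon_0$, both classes have size at least $n/3$ whp. Let
$$\zeta_i=\langle w_i,v\rangle,\qquad A_{y,k}=\frac1N\sum_{i\in I_y}He_k(\zeta_i),\qquad A^*=\max_{y,\;2\le k\le m}|A_{y,k}|.$$
Write $z_i'=z_i+\tau\mathbf 1_{i\in U}$ and take a counter $(p_1,p_2)$. Both polynomials have Gaussian mean zero, so whp
$$\sum_ip_{y_i'}(z_i')\ge\sum_ip_{y_i}(z_i)+|U|\ge\frac{\varepsilon n}4-O_P(\sqrt n)\ge\frac{\varepsilon n}5. \tag{6}$$

On $I_y$ we have $z_i'=\zeta_i+\beta_y$, where $\beta_y=N^{-1}\sum_{I_y}z_i'-\langle\xi_y,v\rangle$. Hölder's inequality gives
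$$\sum_{i\in U}|z_i|\le|U|^{3/4}\Big(\sum_{i\le n}z_i^4\Big)^{1/4}.$$
Each clean class sum of the $z_i$ is $O_P(\sqrt n)$. Hence $|\beta_y|\le C\varepsilon^{3/4}$ whp.

Now use $He_k(\zeta+\beta)=\sum_l\binom kl\beta^{k-l}He_l(\zeta)$, together with $A_{y,0}=1$ and $A_{y,1}=\langle\xi_y,v\rangle=o_P(\varepsilon)$. Since a counter contains only degrees $k\ge2$, (6) implies
$$\varepsilon/5\le C\big(\varepsilon^{3/2}+o_P(\varepsilon)+A^*\big).$$
For small $\varepsilon_0$, it follows that $A^*\ge\kappa\varepsilon$ whp, with $\kappa=\kappa(\tau)>0$.

**Step 3: the detector sees the discrepancy.** Condition on all $w_i$. Along $v$, the noise terms of distinct clones of a sample have covariance $-1/k$. The Gaussian pairing formula therefore gives
$$\mathbb E\Big[\prod_{l\le k}\langle w_i^l,v\rangle\,\Big|\,w_i\Big]=k^{-k/2}He_k(\zeta_i). \tag{7}$$

We have $|\zeta_i|\le|z_i|+\tau+|\beta_y|$. Also, $\|w_i\|$ is at most $\|g_i\|+\tau$, plus the class average of that quantity, plus $\|\xi_y\|$. Bounding sums over $I_y$ by sums over all $i$ shows that, for each fixed $q$ and regardless of $U$,
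$$N^{-1}\sum|\zeta_i|^q=O_P(1),\qquad N^{-1}\sum\|w_i\|^4=O_P(d^2).$$

For even $k$, evaluate the quadratic form of the matrix at $v^{\otimes r}$. By (7), its conditional mean is $k^{-k/2}A_{y,k}$. Its conditional variance is $O_P(1/n)$. Thus $T_{y,k}\ge k^{-k/2}|A_{y,k}|-o_P(\varepsilon)$.

For odd $k$, let
$$G_i=w_i^k\prod_{l<k}\langle w_i^l,v\rangle,\qquad G^{(a)}=\frac2N\sum_{i:\sigma_i=a}G_i\quad(a=0,1).$$
Evaluating the quadratic form at $v^{\otimes2r}$ gives $T_{y,k}^2\ge\langle G^{(1)},G^{(0)}\rangle$. Both vectors have the same conditional mean $\bar G$, and (7) gives $\|\bar G\|\ge k^{-k/2}|A_{y,k}|$. By conditional independence and Cauchy–Schwarz,
$$\mathbb E\big[\|G^{(a)}-\bar G\|^2\mid w\big]\le\frac C{N^2}\sum_i(d+\|w_i\|^2)(1+\zeta_i^{4r})=O_P(d/n).$$
So both vectors lie within $o_P(\varepsilon)$ of $\bar G$.

In either case, the pair $(y,k)$ attaining $A^*$ has $T_{y,k}\ge(1-o_P(1))\kappa m^{-m/2}\varepsilon$. This proves Theorem 4.4.

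For Proposition 4.1, take $m=2$, $p_1=0$ and $p_2=He_2/\tau^2$. Independence gives
$$\sum_{i\in U}\big(p_2(z_i+\tau)-p_{y_0}(z_i)\big)=|U|+O_P(\sqrt n).$$
The conclusion of (6) still holds, and the rest of the proof is unchanged. ∎

### 6.2 Proofs of Lemma 4.3 and Theorem 4.5

We use Theorem 4.6(a) and (b), which are proved independently in Section 6.3.

**Proof of Lemma 4.3, clean-label case.** Write $m=2j+1$. By regularity, $H_{j-1}$ is positive definite.

Let $\mathcal K\subset\mathbb R^{2j}$ be the convex cone of moment vectors, of orders $0,\dots,2j-1$, of bounded nonnegative functions with compact support. We claim that the moment vector of $\Lambda$ is interior to $\mathcal K$. Otherwise, separation gives a nonzero polynomial $q$ of degree at most $2j-1$ with $q\ge0$ on $\mathbb R$ and $\Lambda(q)\le0$. Such a $q$ is a sum of squares of polynomials of degree at most $j-1$, which contradicts positive definiteness.

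Choose a simplex in $\mathcal K$ containing this vector in its interior. Every nearby vector is then realized by a convex combination of finitely many fixed functions. For $\deg p\le2j$, define
$$\Lambda_\varepsilon\big(p(\cdot+\tfrac\tau2)-p(\cdot-\tfrac\tau2)\big)=\varepsilon^{-1}\,\mathbb E[p(Z+\varepsilon\tau)-p(Z)].$$
Then $\Lambda_\varepsilon\to\Lambda$ as $\varepsilon\to0$. Realize $\Lambda_\varepsilon$ in the simplex and translate by $-\tau/2$. This gives $\nu\ge0$, with uniformly bounded height and support, such that
$$\varepsilon\int\nu(z)\big(p(z+\tau)-p(z)\big)\,dz=\mathbb E[p(Z+\varepsilon\tau)-p(Z)]\qquad(\deg p\le m-1).$$
Taking $p(z)=z$ gives $\int\nu=1$. For small $\varepsilon$ we have $\varepsilon\nu\le\varphi$. The identity says that the poisoned target density $\varphi-\varepsilon\nu+\varepsilon\nu(\cdot-\tau)$ has the first $m-1$ moments of $N(\varepsilon\tau,1)$. Class 1 is unchanged.

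**Dirty-label case.** The two poisoned densities are
$$\frac{\varphi-\varepsilon\nu}{1-\varepsilon}\qquad\text{and}\qquad\frac{\varphi+\varepsilon\nu(\cdot-\tau)}{1+\varepsilon}.$$
For $\tau>2$, only the centered first moment is required, so $\nu$ may be uniform on $[-1,1]$.

Let $\tau<2$. If $\nu$ has mean $a$ and variance $\sigma^2$, the two variances are
$$\frac{1-\varepsilon\sigma^2-\varepsilon a^2/(1-\varepsilon)}{1-\varepsilon}\qquad\text{and}\qquad\frac{1+\varepsilon\sigma^2+\varepsilon(a+\tau)^2/(1+\varepsilon)}{1+\varepsilon}.$$
Put $\lambda=\tau/(\sqrt{1-\varepsilon}+\sqrt{1+\varepsilon})$, which tends to $\tau/2<1$. Take $\nu$ uniform with $a=-\lambda\sqrt{1-\varepsilon}$ and $\sigma^2=1-\lambda^2$. Then $a+\tau=\lambda\sqrt{1+\varepsilon}$, and both variances equal one. ∎

**Proof of Theorem 4.5.** Let $f_y$ be the poisoned residual density of class $y$ along $v$, and let $\delta_y=O(\varepsilon)$ be its mean. The true means are $\mu_y=\mu_y'-\delta_yv$. Coordinates orthogonal to $v$ remain independent standard Gaussians.

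Each $f_y$ equals $(1+O(\varepsilon))\varphi$ plus a function of size $O(\varepsilon)$ on a fixed interval. Hence $\chi^2(f_y\,\|\,N(\delta_y,1))\le C\varepsilon^2$. By Lemma 4.3, the one-sample likelihood ratio is
$$L_v(x,y)=1+\sum_{k\ge m}\alpha_{y,k}h_k(\langle x-\mu_y',v\rangle),\qquad\sum_k\alpha_{y,k}^2\le C\varepsilon^2 .$$
For standard Gaussian $g$, we have $\mathbb E\,h_k(\langle g,v\rangle)h_l(\langle g,v'\rangle)=\mathbf 1_{k=l}\langle v,v'\rangle^k$. Therefore
$$|\mathbb E_Q(L_v-1)(L_{v'}-1)|\le C\varepsilon^2|\langle v,v'\rangle|^m .$$

Expand
$$\frac{dP}{dQ}=\sum_{S\subseteq[n]}\mathbb E_v\prod_{i\in S}\big(L_v(x_i,y_i)-1\big).$$
The summands are orthogonal under $Q$, and those with $|S|>D$ are orthogonal to $F$. By Cauchy–Schwarz,
$$|\mathbb E_PF-\mathbb E_QF|^2\le\operatorname{Var}_Q(F)\sum_{j=1}^D(Cn\varepsilon^2)^j\,\mathbb E|\langle v,v'\rangle|^{mj},$$
where $v,v'$ are independent.

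Write $\langle v,v'\rangle=c^2+(1-c^2)Y$, where $Y$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. For $q\ge2$, we have $\|Y\|_q\le\|Z\|_q/\sqrt{d-1}\le\sqrt{q/(d-1)}$. Since $c^2\le d^{-1/2}$, it follows that $\|\langle v,v'\rangle\|_{mj}\le3\sqrt{mD/d}$. After enlarging $C$, the sum is at most $\sum_{j\ge1}\theta^j\le2\theta$. ∎

### 6.3 Proof of Theorem 4.6

**Part (a).** For $\tau>2$, the inequality
$$He_2(z+\tau)+He_2(z)\ge\tau^2/2-2>0$$
gives a quadratic counter after scaling.

For $\tau\le2$, take a random $z$ with mean $-\tau/2$ and variance $1-\tau^2/4$. Both $He_2(z)$ and $He_2(z+\tau)$ have mean zero, so no quadratic counter exists. A cubic counter always exists, because
$$p_2=-He_3+\tfrac{3\tau}2He_2,\qquad p_1=-He_3-\tfrac{3\tau}2He_2$$
satisfy $p_2(z+\tau)-p_1(z)=\tau^3/2$ identically.

**Part (b).** A polynomial $p$ of degree at most $m$ lies in $\operatorname{span}\{He_2,\dots,He_m\}$ exactly when $\mathbb Ep(Z)=\mathbb Ep'(Z)=0$. If $p$ is a counter, then
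$$q=p(\cdot+\tau/2)-p(\cdot-\tau/2)-1$$
is nonnegative and $\Lambda(q)=-1$. Conversely, given $q\ge0$ with $\Lambda(q)=-1$, solving this equation with $\mathbb Ep(Z)=0$ gives a counter of degree $\deg q+1$. Nonnegative polynomials on $\mathbb R$ are sums of squares, which proves the formula $m=2j+1$.

Put $a=\tau^2$ and $\lambda_k=\Lambda(z^k)$. By (2), odd moments vanish and
$$\lambda_2=1-\frac a{12},\qquad\lambda_4=3-\frac a2+\frac{7a^2}{240},\qquad\lambda_6=15-\frac{15a}4+\frac{7a^2}{16}-\frac{31a^3}{1344}.$$
If $a>12$, then $\lambda_2<0$ and $m=3$. If $a<12$, then $\lambda_2>0$ and
$$\lambda_4-\lambda_2^2=2-a/3+a^2/45>0,$$
so $H_2$ is positive definite and $m\ge7$.

The odd block of $H_3$ has determinant
$$\lambda_2\lambda_6-\lambda_4^2=6-2a+\frac{13a^2}{40}-\frac{17a^3}{560}+\frac{3a^4}{2800}.$$
Its second derivative has positive leading coefficient and negative discriminant, so the determinant is convex in $a$. It is negative at $a=7.29$ and at $a=12$, hence between them. This gives $m=7$ on the stated interval. Regularity follows from the positive definiteness of $H_0$ and $H_2$ in the two ranges. Finiteness of $m$ for $\tau\le\sqrt{12}$ is shown in Step 3 below.

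**Part (c), Step 1: a representation of $\Lambda$.** Let $\psi(z)=z\varphi(z)$ and
$$W(z)=\tau\sum_{k\ge0}\psi\big(|z|+(k+\tfrac12)\tau\big).$$
We claim that every real polynomial $q$ satisfies
$$\Lambda(q)=\int Wq+2\omega\sum_{j\ge1}(-1)^{j+1}je^{-j^2\omega^2/2}\int_0^\infty\operatorname{Re}q(\mathrm iy)\,e^{-j\omega y}\,dy. \tag{8}$$

Telescoping shows that, almost everywhere,
$$W(z-\tfrac\tau2)-W(z+\tfrac\tau2)=\tau\psi(z)-\Psi(z)\mathbf 1_{|z|<\tau/2},\qquad\Psi(z)=\tau\sum_{k\in\mathbb Z}\psi(z+k\tau).$$
Write $q=p(\cdot+\tau/2)-p(\cdot-\tau/2)$ and integrate this identity against $p$. Since $\int p\psi=\mathbb Ep'(Z)$, we get
$$\Lambda(q)=\int Wq+\int_{-\tau/2}^{\tau/2}p\Psi .$$
Differentiating (4) gives $\Psi(z)=2\omega\sum_{j\ge1} je^{-j^2\omega^2/2}\sin(j\omega z)$. Moving the contour to the two upward vertical rays from $\pm\tau/2$ gives
$$\int_{-\tau/2}^{\tau/2}p(z)e^{\mathrm ij\omega z}\,dz=\mathrm i(-1)^{j+1}\int_0^\infty q(\mathrm iy)e^{-j\omega y}\,dy .$$
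Taking imaginary parts proves (8).

We also have
$$\tfrac12\tau^2e^{-\tau^2/8-\tau|z|/2}\,\varphi(z)\le W(z)\le8\varphi(z). \tag{9}$$
The lower bound follows from the term $k=0$. For the upper bound, let $s_k=(k+\frac12)\tau$. For $s\in[s_k-\tau/4,s_k]$ we have $\psi(|z|+s_k)\le2\psi(|z|+s)$. Integrate over these disjoint intervals and use $\int_0^\infty\psi(|z|+s)\,ds=\varphi(z)$.

**Step 2: growth on the imaginary axis.** Set $B=\omega^2/4=\pi^2/\tau^2$ and
$$J_k=\int_0^\infty|h_k(\mathrm iy)|^2e^{-\omega y}\,dy .$$
For $y\ge0$,
$$|h_k(\mathrm iy)|=\sum_{0\le2l\le k}\frac{\sqrt{k!}}{2^l\,l!\,(k-2l)!}\,y^{k-2l}.$$
With $b=k-2l$, the square of the $l$-th term integrates against $e^{-\omega y}$ to
$$\frac1\omega\cdot\frac{\binom{2l}l}{4^l}\cdot\frac{\binom{2b}b}{4^b}\cdot\prod_{s=2l+1}^k\frac sB .$$
Each normalized binomial coefficient lies in $[1/(2k+1),1]$. All terms are nonnegative, so
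$$\frac{M_k}{\omega(2k+1)^2}\le J_k\le\frac{(k+1)^2M_k}{\omega},\qquad M_k=\max_{0\le 2l\le k}\prod_{s=2l+1}^k\frac sB. \tag{10}$$

Fix $\alpha>1$ and let $I(\alpha)=\int_1^\alpha\log x\,dx=\alpha\log\alpha-\alpha+1$. As $B\to\infty$, keeping only factors greater than one gives
$$\log M_k\le BI(\alpha)+O(1)\qquad\text{for all }k\le\alpha B.$$
For $k=\alpha B+O(1)$, choosing $2l=B+O(1)$ gives $\log M_k\ge BI(\alpha)-O(1)$. Note that $e^{-\omega^2/2}=e^{-2B}$ and $I(u_*)=2$.

**Step 3: upper bound on $m$.** Let $\tau\le4$, so that $\sum_{j\ge2}je^{-(j^2-1)\omega^2/2}\le1/2$. For odd $k$, we have $h_k(\mathrm iy)^2=-|h_k(\mathrm iy)|^2$. By (8) and (9),
$$\Lambda(h_k^2)\le8-\omega e^{-2B}J_k .$$
For fixed $\tau$, (10) and $M_k\ge k!/B^k$ give $J_k\to\infty$. Hence $m(\tau)$ is finite.

For $\alpha>u_*$ and odd $k=\alpha B+O(1)$, the right side is negative once $B$ is large. Thus $m\le2\alpha B+O(1)$.

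**Step 4: lower bound on $m$.** Let $1<\alpha<u_*$. Take a real polynomial $f$ of degree at most $K=\lfloor\alpha B\rfloor$ with $\mathbb Ef(Z)^2=1$. The recurrence $zh_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1}$ gives
$$\mathbb E[|Z|f(Z)^2]\le\|Zf(Z)\|_2\le2\sqrt{K+1}.$$
Apply (9), and then Jensen's inequality for the probability density $f^2\varphi$:
$$\int Wf^2\ge\tfrac12\tau^2\exp\big(-\tau^2/8-\tau\sqrt{K+1}\big)\ge c_\alpha/B .$$

By Cauchy–Schwarz, $|f(\mathrm iy)|^2\le\sum_{k\le K}|h_k(\mathrm iy)|^2$. So the series in (8), for $q=f^2$, has absolute value at most
$$3\omega e^{-2B}\sum_{k\le K}J_k\le\exp\big(-(2-I(\alpha))B+O(\log B)\big).$$
This is smaller than $c_\alpha/B$ for large $B$. Therefore $H_K$ is positive definite and $m\ge2\alpha B$.

Letting $\alpha$ tend to $u_*$ in Steps 3 and 4 gives $m/B\to2u_*$. ∎

### 6.4 Proof of Theorem 4.7

**Part (a).** Let $\delta=\varepsilon\tau$ and $f=\varphi-\varphi(\cdot-\delta)$. This function is nonnegative to the left of $\delta/2$ and nonpositive to its right. For a cut point $z_0\in[(\delta-\tau)/2,\delta/2]$, define
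$$\gamma(z)=\begin{cases}\sum_{k\ge0}f(z-k\tau),&z<z_0,\\[2pt]-\sum_{k\ge1}f(z+k\tau),&z\ge z_0.\end{cases}$$
Then $\gamma\ge0$. Regrouping gives
$$\varphi(z)-\gamma(z)=\begin{cases}\sum_{k\ge0}\big[\varphi(z-k\tau-\delta)-\varphi(z-k\tau-\tau)\big],&z<z_0,\\[2pt]\sum_{k\ge0}\big[\varphi(z+k\tau)-\varphi(z+k\tau+\tau-\delta)\big],&z\ge z_0.\end{cases}$$
In each bracket, the first argument is at least as close to zero as the second. So $\gamma\le\varphi$, and $s=\gamma/\varphi$ is a valid selection probability.

By telescoping, the poisoned target density along $v$ is
$$\varphi-\gamma+\gamma(\cdot-\tau)=\varphi(\cdot-\delta)+G\,\mathbf 1_{[z_0,z_0+\tau)}, \tag{11}$$
where, by (4),
$$G(z)=\sum_{k\in\mathbb Z}f(z+k\tau)=-\frac4\tau\sum_{j\ge1}e^{-j^2\omega^2/2}\sin(\pi j\varepsilon)\sin\big(j\omega(z-\delta/2)\big).$$
In particular, $|G|\le C\varepsilon e^{-\omega^2/2}/\tau$.

Taking means in (11) gives
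$$\tau\int\gamma=\delta+\int_{z_0}^{z_0+\tau}zG(z)\,dz.$$
The last integral is a uniformly convergent series in $\cos(j\omega(z_0-\delta/2))$, $j\ge1$. It is continuous in $z_0$ and averages to zero over the allowed interval. Choose $z_0$ where it vanishes. Then $\mathbb Es(Z)=\varepsilon$.

The interval in (11) lies in $[-2,2]$. Thus the $\chi^2$ divergence of (11) from $N(\delta,1)$ is at most $C\varepsilon^2e^{-\omega^2}/\tau$. Labels and orthogonal coordinates are unchanged. Relative entropy is at most $\chi^2$ and adds over independent samples, so Pinsker's inequality proves (a).

**Part (b).** With $I_2$, $N$ and $\bar x_2$ as in Section 6.1, let
$$T=\sup_{\|u\|=1}\Big|\frac1N\sum_{i\in I_2}e^{\mathrm i\omega\langle x_i'-\bar x_2,u\rangle}-e^{-\omega^2/2}\Big|.$$
Raise an alarm if $T>\varepsilon e^{-\omega^2/2}/2$.

On clean data, replacing $\bar x_2$ by $\mu_2$ changes $T$ by at most $\omega\|\bar x_2-\mu_2\|$. For a $1$-Lipschitz function $h$ with $h(0)=0$, symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
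$$\mathbb E\sup_{\|u\|=1}\Big|\frac1N\sum_i h(\omega\langle g_i,u\rangle)-\mathbb Eh(\omega Z)\Big|\le4\omega\sqrt{d/N}.$$
Apply this to $\sin$ and $\cos-1$. We obtain $T=O_P(\omega\sqrt{d/n})$, which is $o_P(\varepsilon e^{-\omega^2/2})$ by hypothesis.

On poisoned data, take $u=v$ and let $\hat\varepsilon=|U|/N$. Whp $\varepsilon/4\le\hat\varepsilon\le1/2$. Injection leaves each $e^{\mathrm i\omega\langle x_i,v\rangle}$ unchanged and moves the class mean by $\hat\varepsilon t$. So the average in $T$ equals its clean value times $e^{-2\pi\mathrm i\hat\varepsilon}$, whatever $U$ is. Since
$$|e^{-2\pi\mathrm i\hat\varepsilon}-1|=2\sin(\pi\hat\varepsilon)\ge4\hat\varepsilon\ge\varepsilon,$$
we have $T\ge(1-o_P(1))\varepsilon e^{-\omega^2/2}$. ∎

### 6.5 Proofs of Propositions 4.9 and 4.10

**Proposition 4.9.** Let $z'=z+\tau$ be the poisoned residual along $v$. By (3), its density is proportional to $\min\{\varphi(z'),\varphi(z'-\tau)/\varepsilon\}$. This minimum is at most $\varphi(z')$, with equality whenever
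$$z'\ge\tau/2-\tau^{-1}\log(1/\varepsilon).$$
So $\varphi$ is a mixture of the poison density and another density, where the latter has weight at most $\Phi(\tau/2-\tau^{-1}\log(1/\varepsilon))$. That weight bounds the total variation distance. The orthogonal coordinates already have the target distribution. ∎

**Proposition 4.10.** Under the empirical measure, let $X$ be the centered projection on $\Sigma^{-1}t/\tau$, and let $S$ indicate selection. Then $\mathbb EX^2=1$, and the poisoned projection is $X'=X+\tau S$. Put $b=\mathbb E[X\mid S=1]+\tau/2$ and $\sigma^2=\operatorname{Var}(X\mid S=1)$. Expanding gives
$$\mathbb EX'=\varepsilon\tau,\qquad\mathbb EX'^2=1+2\varepsilon\tau b,\qquad\mathbb EX'^3=\mathbb EX^3+\varepsilon\tau\big(3b^2+3\sigma^2+\tau^2/4\big).$$
Hence the third central moment changes by
$$\varepsilon\tau\left[3(b-\varepsilon\tau)^2+3\sigma^2+\left(\tfrac14-\varepsilon^2\right)\tau^2-3\right].$$
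The first two terms in the bracket are nonnegative, which proves the bound. ∎
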